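# Sharp limits on chaos attenuation in random networks with finite modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical connectivity can bring a random neural network close to the edge of chaos when its modules are infinitely large. We determine how close modules of $n$ neurons can bring it. We study mean-field steady states, at fixed activity, of discrete-time networks of error-function units coupled through i.i.d. centered Gaussian $n\times n$ blocks. If a block and its transpose have the same law, the smallest possible maximal Lyapunov exponent is $\kappa/\sqrt n+O(1/n)$, where $\kappa$ is an explicit function of the activity. The multilevel networks of Kuśmierz *et al.* belong to this class. They reach the order $n^{-1/2}$, but no depth gives them the constant $\kappa$. A two-level network with row and column correlations attains it. Without the symmetry, the optimum has order $1/n$ when all neurons are equally active. When the activities are distinct and bounded away from saturation, it is exponentially small, and we find it up to a constant factor.

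*Introduction.—* Recurrent networks often compute well near the transition between order and chaos [1]. In a homogeneous random network with an odd sigmoidal activation and no input, the maximal Lyapunov exponent (MLE) of an active state is small only when the network is almost silent [2,3]. How small can structured connectivity make the MLE while the neurons stay active?

Kuśmierz *et al.* [4] showed that nested modules help. If an activity variance $q$ is shared equally among $L\gg1$ levels, their theory gives an MLE of about $\pi^2q^2/(24L^2)$. That theory sends every branching number to infinity, so it does not say what the attenuation costs in neurons, or whether nesting is the best use of them. Other work treats cell types [5], correlated weights [6], coherent chaos [7] and extensive low-rank structure [8], and the full Lyapunov spectrum of random networks has recently been calculated [9]. These studies analyze given ensembles. We know of no earlier lower bound in terms of module size that holds across architectures.

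Here we keep the module size $n$ finite, let the number of modules grow, and minimize the MLE over Gaussian architectures. With $q_i$ the activity variance of neuron $i$ in a module, the results are as follows.

| Architectures | Constraint on activity | Smallest MLE |
|---|---|---|
| Transposition invariant | mean equal to $q$ | $\kappa/\sqrt n+O(1/n)$ |
| Hierarchies of [4], any depth | all equal to $q$ | $\Theta(n^{-1/2})$, constant above $\kappa$ |
| Arbitrary | all equal to $q$ | $\Theta(1/n)$ |
| Arbitrary | distinct $q_i\in(0,q_+]$, $q_+<1$ | $\Theta\big(n^{-1/2}\prod_i\sin^2\frac{\pi q_i}2\big)$ |

As in [4], the MLE is that of a mean-field steady state, with the large-network limit taken before the long-time limit. The proofs are in the End matter.

*Model.—* There are $P$ modules with states $x^\alpha\in\mathbb R^n$, evolving by

$$
x^\alpha(t+1)=\phi(h^\alpha(t)),\qquad h^\alpha(t)=\frac1{\sqrt P}\sum_{\beta=1}^PW^{\alpha\beta}x^\beta(t).\tag{1}
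$$

Following [4], we take $\phi(x)=\operatorname{erf}(\sqrt\pi x/2)$. Appendix E treats other activations. The blocks $W^{\alpha\beta}$ are fixed in time and are independent copies of a centered Gaussian matrix $W$, whose entries may have any covariance. We call the law of $W$ the *architecture*.

An architecture is *transposition invariant* if $W^T$ has the same law as $W$. Incoming and outgoing weights then have the same statistics, although $W^{\alpha\beta}$ and $W^{\beta\alpha}$ remain independent for $\alpha\ne\beta$. The hierarchies of [4] are of this kind:

$$
W=\sum_{k=0}^{\ell}\sigma_k\,\Xi^{(n/n_k)}\otimes O^{(n_k)}.\tag{2}
$$

Here $1=n_0<\dots<n_\ell=n$ are the group sizes, each dividing the next. The $m\times m$ matrices $\Xi^{(m)}$ are independent, with i.i.d. centered Gaussian entries of variance $1/m$, and $O^{(m)}=\mathbf 1\mathbf 1^T/m$. We number levels from the bottom. In the notation of [4], $L=\ell+1$, $P=P_1$ and $n=P_2\cdots P_L$. Sums over non-nested partitions of a module, and cell types with a symmetric variance profile, are also transposition invariant.

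*Mean-field analysis.—* Draw $h^\alpha(0)\sim\mathcal N(0,A(0))$ and a tangent perturbation $\eta^\alpha(0)\sim\mathcal N(0,I)$, all independent of each other and of the weights. As $P\to\infty$ at fixed $n$ and $t$, the empirical covariances of $h^\alpha(t)$ and $\eta^\alpha(t)$ converge almost surely to the solution of

$$
A(t+1)=\mathcal S(Q(t)),\qquad B(t+1)=\mathcal S\big(\mathbb E[\phi'(h)\phi'(h)^T]\circ B(t)\big).\tag{3}
$$

Here $\mathcal S(X)=\mathbb E[WXW^T]$, $h\sim\mathcal N(0,A(t))$, $Q(t)=\mathbb E[\phi(h)\phi(h)^T]$, and $\circ$ is the entrywise product (see Appendix A).

A *steady state* is a nonzero fixed point of the recursion for $A$. It is *stable* if the Jacobian of that recursion has spectral radius below one there. Our lower bounds do not require stability. The activities are $q_i=Q_{ii}$, their mean is $q$, and

$$
\lambda_{\max}=\lim_{t\to\infty}\lim_{P\to\infty}\frac1t\ln\frac{\|\eta(t)\|}{\|\eta(0)\|}.\tag{4}
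$$

In a steady state, put $w_i=(A_{ii}+2/\pi)^{1/2}$ and $C_{ij}=A_{ij}/(w_iw_j)$. Let $F=\arcsin$, and let square brackets denote entrywise application. Then $Q=\frac2\pi F[C]$ [10], so the diagonal entries of $C$ are $s_i=\sin(\pi q_i/2)$. With $\mathcal K(X)_{ij}=2\mathcal S(X)_{ij}/(\pi w_iw_j)$, we obtain

$$
\mathcal K(F[C])=C,\qquad \mathcal D(X):=\mathcal K(F'[C]\circ X),\qquad\lambda_{\max}=\ln R,\tag{5}
$$

where $R^2$ is the spectral radius of $\mathcal D$ on symmetric matrices.

The nonlinearity enters through $G(x)=xF'(x)-F(x)=x^3/3+\cdots$, since

$$
\mathcal D(C)=C+\mathcal K(G[C]).\tag{6}
$$

The last term is positive semidefinite, so $\lambda_{\max}\ge0$. Each of our lower bounds limits how well $n$ neurons can suppress this term.

Several of our examples are separable, a form studied for linear dynamics in [11]. Let $Z$ have i.i.d. standard Gaussian entries. Take any $C\succeq0$ with diagonal in $(0,1)$, the corresponding $A$, and any $U\succeq0$ with $\operatorname{tr}(UF[C])>0$. A suitable multiple of $W=A^{1/2}ZU^{1/2}$ has $A$ as a steady state, and

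$$
R^2=1+\frac{\operatorname{tr}(UG[C])}{\operatorname{tr}(UF[C])}.\tag{7}
$$

*The square-root barrier.—* For $q\in(0,1)$ define

$$
\theta=\frac{\pi q}2,\qquad s=\sin\theta,\qquad\kappa=\sqrt{\frac{\sin\theta\,(\tan\theta-\theta)}3}.
$$

Implied constants below may depend on $q$.

**Theorem 1.** *For every transposition-invariant architecture, every steady state with mean activity $q$ satisfies*

$$
\lambda_{\max}\ge\frac12\ln\Big(1+\frac{2\kappa}{\sqrt n+1+2\kappa}\Big).\tag{8}
$$

*For each $q$ and all large $n$, some transposition-invariant architecture has a stable steady state with all activities equal to $q$ and $\lambda_{\max}=\kappa/\sqrt n+O(1/n)$.*

The bound matters at modest sizes. Take four levels with tenfold branching, so that $n=1000$, and $q=0.8$. These values appear in the Supplementary Material of [4]. With equal shares of activity, the infinite-module formula gives $\lambda_{\max}\approx0.0168$. By (8), no choice of gains gives less than $0.0217$ for modules of this size as $P\to\infty$.

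The architecture that attains the bound is

$$
W=\frac{\sigma}{\|\Gamma\|_F}\,\Gamma^{1/2}Z\,\Gamma^{1/2},\qquad\Gamma=(1-a)I+a\mathbf 1\mathbf 1^T.\tag{9}
$$

It is a combination of $Z$, $OZO$ and $ZO+OZ$, where $O=O^{(n)}$. The first two kinds of term occur in the two-level model of [4]. The third adds weights shared along rows and columns. The steady state is $C=s\Gamma$. With $c=as$, Eq. (7) gives

$$
R^2-1=\frac{sG(s)+(n-1)\,cG(c)}{sF(s)+(n-1)\,cF(c)}.\tag{10}
$$

For $n^{-1/2}\ll c\ll1$, this is about $c^2/3+3\kappa^2/(nc^2)$. The first term is the nonlinearity of the population response, which is weakened by fluctuations private to each neuron, as in noise-induced linearization [12]. The second is the single-neuron nonlinearity that survives averaging over a finite module. The best compromise is $c^2=3\kappa/\sqrt n$.

The order $n^{-1/2}$ needs no tuning of the gain. With $a=n^{-1/4}$ and any fixed $\sigma>1$, network (9) has one steady state, which attracts every nonzero initial covariance. Its activity tends to $\frac2\pi\arcsin(1-\sigma^{-2})$, while $\lambda_{\max}=O(n^{-1/2})$.

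The barrier also constrains the dimension of activity. Let $d=(\operatorname{tr}Q)^2/\operatorname{tr}(Q^2)$ be the participation ratio within a module. For transposition-invariant architectures with all activities equal to $q$,

$$
\lambda_{\max}\ge c_q\Big(\frac dn+\frac1d\Big),\qquad c_q>0.\tag{11}
$$

Network (9) matches this up to a constant for every $d\in[1,n]$. In this class, a small MLE therefore requires $1\ll d\ll n$. Appendix B proves these statements.

*Multilevel networks.—* The hierarchy (2) has no row or column terms. Depth can make up for their absence in the scaling, but not in the constant.

**Theorem 2.** *For each $q\in(0,1)$ there are constants $\kappa<\kappa_1\le\kappa_2$ with the following properties for all large $n$. Consider hierarchies (2) with at most $n$ neurons per module.*

*(a) For any depth, branching numbers and gains, every steady state with activity $q$ has $\lambda_{\max}\ge\kappa_1/\sqrt n$.*

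*(b) Some such hierarchy, with $O(\log n)$ levels, has a stable steady state with activity $q$ and $\lambda_{\max}\le\kappa_2/\sqrt n$.*

With finite branching, microscopic perturbations reach the population means. The triangular structure used in [4] is lost, and the levels cannot be treated separately. In Appendix C we let correlations decay slowly over the lowest levels, then as the inverse cube root of the group size, until they reach order $n^{-1/4}$. We bound the MLE with a single positive test vector for the whole hierarchy.

*Asymmetric generalization.—* Without transposition invariance, the way a module is read can be designed separately from the way it is driven. The barrier is then replaced by two lower ones.

**Theorem 3.** *Allow arbitrary architectures.*

*(a) Every steady state with all activities equal to $q$ has $\lambda_{\max}\ge s^2/(6n+3)$. For large $n$, some architecture has a stable steady state with these activities and $\lambda_{\max}=O(1/n)$.*

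*(b) Every steady state with positive activities $q_1,\dots,q_n$ has*

$$
\lambda_{\max}\ge\frac1{20\sqrt n}\prod_{i=1}^n\sin^2\frac{\pi q_i}2.\tag{12}
$$

*Fix $q_+<1$. For large $n$ and any distinct $q_i\in(0,q_+]$, some architecture has a stable steady state with these activities that attains (12) up to a factor depending only on $q_+$.*

The example in (a) pairs neurons that receive opposite private inputs, as in antithetic sampling. The example in (b) drives all neurons with one signal at different gains, and cancels their nonlinearities with a signed readout. This cancellation is finely tuned, and we do not propose it as a biological mechanism.

*Conclusion.—* At fixed activity, module size limits how far Gaussian block connectivity can attenuate mean-field chaos. For the hierarchies of [4], the limit has order $n^{-1/2}$. No transposition-invariant architecture improves that order, and two levels with row and column correlations give the best constant. Further improvement requires different statistics for incoming and outgoing weights. We have not treated nonstationary solutions of (3), continuous time, or the exchange of the limits in (4).

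## References

1. N. Bertschinger and T. Natschläger, Neural Comput. **16**, 1413 (2004).
2. H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).
3. L. Molgedey, J. Schuchhardt, and H. G. Schuster, Phys. Rev. Lett. **69**, 3717 (1992).
4. Ł. Kuśmierz, U. Pereira-Obilinovic, Z. Lu, D. Mastrovito, and S. Mihalas, *Hierarchy of chaotic dynamics in random modular networks*, arXiv:2410.06361.
5. J. Aljadeff, M. Stern, and T. Sharpee, Phys. Rev. Lett. **114**, 088101 (2015).
6. O. Faugeras and J. MacLaurin, arXiv:1311.4400.
7. I. D. Landau and H. Sompolinsky, PLoS Comput. Biol. **14**, e1006309 (2018).
8. D. G. Clark, O. Marschall, A. van Meegen, and A. Litwin-Kumar, arXiv:2409.01969.
9. D. G. Clark, arXiv:2610.12426; H. A. Wang and W. P. Dai, arXiv:2610.14922.
10. C. K. I. Williams, Neural Comput. **10**, 1203 (1998).
11. Y. Ahmadian, F. Fumarola, and K. D. Miller, Phys. Rev. E **91**, 012820 (2015).
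12. M. I. Dykman *et al.*, Phys. Lett. A **193**, 61 (1994).
13. G. Yang, *Tensor Programs I*, arXiv:1910.12478.
14. J. Vybíral, *A variant of Schur's product theorem and its applications*, arXiv:1909.11726.
15. W. Arveson, Acta Math. **181**, 159 (1998); J. Agler and J. E. McCarthy, *Pick Interpolation and Hilbert Function Spaces* (AMS, 2002).
16. A. Daniely, R. Frostig, and Y. Singer, arXiv:1602.05897.

# End matter

## Appendix A: Derivation of (3), (5) and (7)

We use the following case of Theorem 5.4 of [13]. Start from Gaussian vectors in $\mathbb R^P$ whose coordinate tuples are i.i.d. Apply finitely many linear combinations, coordinatewise polynomially bounded functions, and multiplications by independent matrices $\Xi_a$ with i.i.d. centered Gaussian entries of variance $1/P$. The matrices may be reused but not transposed. Then coordinate averages of polynomially bounded functions converge almost surely to expectations in which the products $\Xi_ay$ are centered and jointly Gaussian, with $\operatorname{Cov}(\Xi_ay,\Xi_by')=\delta_{ab}\mathbb E[yy']$.

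Write $W=\sum_a\xi_aE_a$, with fixed matrices $E_a$ and independent standard Gaussians $\xi_a$. For $h_i=(h_i^\alpha)_\alpha$, Eq. (1) reads

$$
h_i(t+1)=\sum_{a,j}(E_a)_{ij}\,\Xi_a\phi(h_j(t)).
$$

The equation for $\eta_i$ has $\phi'(h_j)\eta_j$ in place of $\phi(h_j)$, so the theorem applies. If the limiting $h(t)$ and $\eta(t)$ are independent, then $\mathbb E[\phi(h_i)\phi'(h_j)\eta_j]=0$, and they are independent at time $t+1$ as well. Induction gives (3).

The arcsine formula [10] and a Gaussian integral give

$$
\mathbb E[\phi(h_i)\phi(h_j)]=\frac2\pi F(C_{ij}),\qquad\mathbb E[\phi'(h_i)\phi'(h_j)]=\frac{2F'(C_{ij})}{\pi w_iw_j}.
$$

Hence $X_{ij}=B_{ij}/(w_iw_j)$ evolves under $\mathcal D$. Write

$$
F(x)=\sum_{k\ge0}f_kx^{2k+1},\qquad G(x)=\sum_{k\ge1}g_kx^{2k+1},\qquad f_k=\frac{\binom{2k}k}{4^k(2k+1)},\qquad g_k=2kf_k.
$$

The standard bounds on central binomial coefficients give $1/(3\sqrt k)\le g_k\le1/\sqrt k$. By the Schur product theorem, $F[C]$, $F'[C]$ and $G[C]$ are positive semidefinite. Thus $\mathcal K$ and $\mathcal D$ preserve the order $\preceq$. Every symmetric matrix lies between two multiples of $X(0)\succ0$, so $(\operatorname{tr}B(t))^{1/t}\to R^2$. This proves (5).

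For (7), set $w_i^2=2/[\pi(1-s_i)]$ and $A_{ij}=w_iw_jC_{ij}$. Normalize $W$ so that $\mathcal S(X)=A\operatorname{tr}(UX)/\operatorname{tr}(UQ)$. Then $\mathcal K(X)=C\operatorname{tr}(UX)/\operatorname{tr}(UF[C])$ has rank one, and (6) gives (7).

In this case the recursion maps into the ray $\{\tau A\}$, on which $d\ln|C_{ij}|/d\ln\tau=1-(s_i+s_j)/2$. Its Jacobian therefore has at most one nonzero eigenvalue,

$$
\mu=\frac{\sum_{ij}U_{ij}\big(1-\frac{s_i+s_j}2\big)C_{ij}F'(C_{ij})}{\operatorname{tr}(UF[C])}.\tag{13}
$$

For equal activities, $\mu=(1-s)R^2$. ∎

## Appendix B: Proof of Theorem 1 and of (11)

*Lower bound.* Let $\langle X,Y\rangle=\sum_{ij}w_iw_jX_{ij}Y_{ij}$. Since

$$
\langle Y,\mathcal KX\rangle=\frac2\pi\,\mathbb E\operatorname{tr}(YWXW^T),
$$

transposition invariance makes $\mathcal K$ self-adjoint. Hence $\mathcal D$ is self-adjoint for the inner product $\langle X,F'[C]\circ Y\rangle$.

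Abbreviate $\mathsf F=F[C]$ and $\mathsf G=G[C]$. Using $F'[C]\circ C=\mathsf F+\mathsf G$ and $\mathcal K\mathsf F=C$, the Rayleigh quotient at $C$ gives

$$
R^2\ge\frac{\langle\mathsf F+\mathsf G,\mathcal K(\mathsf F+\mathsf G)\rangle}{\langle C,\mathsf F+\mathsf G\rangle}
=1+\frac{\langle C,\mathsf G\rangle+\langle\mathsf G,\mathcal K\mathsf G\rangle}{\langle C,\mathsf F\rangle+\langle C,\mathsf G\rangle}.\tag{14}
$$

Because $\mathsf G\succeq0$, we have $\langle\mathsf G,\mathcal K\mathsf G\rangle\ge0$. Therefore

$$
R^2\ge1+\frac\gamma{1+\gamma},\qquad\gamma=\frac{\langle C,\mathsf G\rangle}{\langle C,\mathsf F\rangle}.\tag{15}
$$

For $0\le u<\pi/2$ we have $\tan u-u\ge u^3/3\ge u^2\sin u/3$. Substituting $|x|=\sin u$ yields

$$
xG(x)\ge\tfrac13\,(xF(x))^2.\tag{16}
$$

Define $y_{ij}\ge0$ by $3y_{ij}^2=C_{ij}G(C_{ij})$. By (16), $C_{ij}F(C_{ij})\le3y_{ij}$. The definition of $\gamma$ then implies

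$$
\sum_{ij}w_iw_j\,(y_{ij}^2-\gamma y_{ij})\le0.
$$

Complete the squares and discard those off the diagonal:

$$
\sum_iw_i^2\Big(y_{ii}-\frac\gamma2\Big)^2\le\frac{\gamma^2}4\Big(\sum_iw_i\Big)^2\le\frac{n\gamma^2}4\sum_iw_i^2.
$$

The triangle inequality for the weights $w_i^2$ now gives

$$
\Big(\frac{\sum_iw_i^2y_{ii}^2}{\sum_iw_i^2}\Big)^{1/2}\le\frac\gamma2\,(1+\sqrt n).\tag{17}
$$

Both $w_i^2$ and $y_{ii}^2$ increase with $q_i$. By Chebyshev's sum inequality, the weighted mean in (17) is at least the unweighted one. Moreover, $3y_{ii}^2=H(\pi q_i/2)$, where $H(u)=\sin u\,(\tan u-u)$ satisfies

$$
H''(u)=\sec u\tan^2u+\sec^3u-\cos u+u\sin u\ge0.
$$

By Jensen's inequality, the left side of (17) is at least $\kappa$. Thus $\gamma\ge2\kappa/(1+\sqrt n)$, and (15) gives (8).

*Sharpness.* Put $c=yn^{-1/4}$ in (10), with $y>0$ fixed. Since $sG(s)=3\kappa^2$,

$$
R^2-1=\Big(\frac{3\kappa^2}{y^2}+\frac{y^2}3\Big)\frac1{\sqrt n}+O(1/n).\tag{18}
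$$

The choice $y^2=3\kappa$ gives $\lambda_{\max}=\kappa/\sqrt n+O(1/n)$. By (13), the state is stable for large $n$.

*Arbitrary gain.* Let $0<a<1$. After one step, any nonzero covariance becomes $V\Gamma$ with $V>0$, and thereafter

$$
V\mapsto V'=\frac{2\sigma^2}{\pi\|\Gamma\|_F^2}\sum_{ij}\Gamma_{ij}F(s\Gamma_{ij}),\qquad s=\frac V{V+2/\pi}.
$$

This map is increasing and bounded, with slope $\sigma^2$ at zero. Since $F(x)\ge x$ for $x\ge0$, we have $d\ln V'/d\ln V\le(1-s)F'(s)<1$. For $\sigma>1$ it thus has a unique positive fixed point, which attracts all $V>0$.

For $a=n^{-1/4}$, the fixed-point equation is $(1-s)^{-1}=\sigma^2[1+O(n^{-1/2})]$. So $s\to1-\sigma^{-2}$. The expansion (18) is locally uniform in $y$ and $s$, and applies with $y=s$.

*Dimension.* For equal activities the weights $w_i$ cancel from $\gamma$. We have $\sum_{ij}F(C_{ij})^2=n^2\theta^2/d$ and $|C_{ij}|\le s$. Therefore

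$$
\frac{n^2s\theta}d\le\sum_{ij}C_{ij}F(C_{ij})\le\frac{n^2\theta^2}d.
$$

Keeping only the diagonal in the numerator of $\gamma$ gives $\gamma\ge3\kappa^2d/(\theta^2n)$. Using (16) and Cauchy–Schwarz instead gives $\gamma\ge s\theta/(3d)$. With (15) and $d/n+1/d\le2$, these prove (11).

In network (9), $d=n\theta^2/[\theta^2+(n-1)F(c)^2]$ covers $[1,n]$ as $c$ ranges over $[0,s]$. The two terms in the numerator of (10) contribute $O(d/n)$ and $O(c^2)=O(1/d)$. ∎

## Appendix C: Proof of Theorem 2

Put $m_0=1$ and $m_k=n_k-n_{k-1}$. For a matrix in the range of $\mathcal S$, the entry $(i,j)$ depends only on the lowest level at which $i$ and $j$ share a group. Write such matrices as vectors $(X_0,\dots,X_\ell)$, with $X_{\ell+1}=0$. Restricting $\mathcal D$ to them preserves its nonzero spectrum. From (2),

$$
(\mathcal KX)_k-(\mathcal KX)_{k+1}=\omega_k\sum_{i\le k}m_iX_i,\qquad\omega_k=\frac{(1-s)\sigma_k^2}{n_k}.\tag{19}
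$$

Steady states with activity $q$ are therefore sequences $s=c_0\ge\dots\ge c_\ell\ge0$. Every such sequence is realized by the choice

$$
\omega_k=\frac{c_k-c_{k+1}}{\Phi_k},\qquad\Phi_k=\sum_{i\le k}m_iF(c_i)\ge n_kc_k.
$$

*Lower bound.* If $\ell=0$, then $R^2=\tan\theta/\theta$ and there is nothing to prove. So assume $\ell\ge1$. We may also assume $r=R^2-1\le n^{-1/4}$.

Up to a common factor, the inner product in (14) is $\sum_km_kX_kY_k$. In this normalization,

$$
\langle\mathsf G,\mathcal K\mathsf G\rangle=\sum_k\omega_k\Big(\sum_{i\le k}m_iG(c_i)\Big)^2\ge\frac{(s-c_1)G(s)^2}\theta.
$$

Hence (14) gives

$$
\sum_km_k\big[rc_kF(c_k)-(1-r)c_kG(c_k)\big]\ge\frac{(s-c_1)G(s)^2}\theta.
$$

Counted with multiplicity, the sum has at most $n$ terms. Bound the term with $k=0$, and one term with $k=1$, by $rs^2F'(s)-c_kG(c_k)$. By (16), each remaining term is at most $3r^2/[4(1-r)]$. We obtain

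$$
\frac{3nr^2}{4(1-r)}\ge3\kappa^2+\delta-2rs^2F'(s),\qquad
\delta=\min_{0\le c\le s}\Big[cG(c)+\frac{(s-c)G(s)^2}\theta\Big]>0.
$$

This proves (a) for any $\kappa_1<(\kappa^2+\delta/3)^{1/2}$.

*A test vector.* Take a strictly decreasing positive sequence $c_k$. Starting from $b_0=1$, define

$$
\Psi_k=\sum_{i\le k}m_iF'(c_i)c_ib_i,\qquad
\varepsilon_k=\frac{\Psi_k}{b_k\Phi_k}-1,\qquad
b_{k+1}=b_k\Big(1-\varepsilon_k\frac{c_k-c_{k+1}}{c_{k+1}}\Big),\tag{20}
$$

where the last equation is used for $k<\ell$. It implies $c_{k+1}(\Psi_k-b_{k+1}\Phi_k)=c_k(\Psi_k-b_k\Phi_k)$. By induction,

$$
c_kb_k\Phi_k\varepsilon_k=T_k:=\sum_{i\le k}m_ic_iG(c_i)b_i.\tag{21}
$$

In particular, the $b_k$ decrease for as long as they are positive.

Suppose they are all positive, and let $X_k=c_kb_k$. Equation (20) says that $X_k-X_{k+1}=\omega_k\Psi_k$ for $k<\ell$, and that $\omega_\ell\Psi_\ell=(1+\varepsilon_\ell)X_\ell$. By (19), entrywise,

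$$
\mathcal DX=X+\varepsilon_\ell X_\ell\mathbf 1\le(1+\varepsilon_\ell)X.\tag{22}
$$

The matrix of $\mathcal D$ has nonnegative entries, so $R^2\le1+\varepsilon_\ell$.

*Lower levels.* Let $c_*=s/10$. Let $c_0,\dots,c_{k_0}$ descend from $s$ to $c_*$ in equal steps. For large $k_0$, the factors

$$
1-\frac{G(c_k)}{F(c_k)}\,\frac{c_k-c_{k+1}}{c_{k+1}},\qquad k<k_0,
$$

are positive. Their product tends to

$$
\exp\Big(-\int_{c_*}^s\frac{G(c)}{cF(c)}\,dc\Big)=\frac{sF(c_*)}{c_*F(s)}>\frac2\pi.
$$

Fix $k_0$ so that the product exceeds $0.6$, and take $n_k=P_*^k$ for $k\le k_0$. As the integer $P_*$ grows, the last terms dominate $\Phi_k$, $\Psi_k$ and $T_k$. Induction in (20) gives $\varepsilon_k\to G(c_k)/F(c_k)$, so $b_{k_0}$ tends to that product.

Since $G(c)<c^3$ for $0<c\le0.1$, we can fix $P_*$ such that $b_0,\dots,b_{k_0}$ are positive and

$$
b_*:=b_{k_0}>0.6,\qquad T_{k_0}\le n_*c_*^4b_*,\qquad\text{where }n_*:=n_{k_0}.
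$$

These choices depend only on $q$.

*Upper levels.* Let $M$ be the largest integer with $16^Mn_*\le n$, and put $\ell=k_0+M$. Set

$$
c_{k_0+j}=2^{-j}c_*\quad(j\le M),\qquad n_{k_0+j}=8^jn_*\quad(j<M),\qquad n_\ell=16^Mn_*.
$$

While the $b_k$ stay positive, level $k_0+j<\ell$ adds at most $2^{-j}n_*c_*^4b_*$ to $T$, and the top level adds at most $n_*c_*^4b_*$. Thus $T_k\le3n_*c_*^4b_*$. For $k=k_0+j$ with $0\le j<M$, Eqs. (20) and (21) give

$$
b_k-b_{k+1}=\frac{T_k}{c_k\Phi_k}\le\frac{T_k}{n_kc_k^2}\le3\cdot2^{-j}c_*^2b_*.
$$

The total decrease is at most $0.06\,b_*$. By induction all $b_k$ are positive, and $b_\ell\ge0.94\,b_*>0.56$. Finally,

$$
R^2-1\le\varepsilon_\ell\le\frac{T_\ell}{b_\ell n_\ell c_\ell^2}\le4^{-M}\le4\sqrt{n_*/n}.
$$

*Stability.* In the variables $c=(c_k)$, the recursion is

$$
c\mapsto\frac{\mathcal KF[c]}{1-s+(\mathcal KF[c])_0},
$$

with $\mathcal K$ and $s$ held at their steady values. Its Jacobian is $\mathcal J=(I-c\,\mathbf e_0^T)\mathcal D$.

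By (19), $\mathcal D$ is a sum of rank-one terms, one per level. Each is self-adjoint and positive semidefinite for the weights $m_kF'(c_k)$. Let $R^2=\mu_1\ge\mu_2\ge\dots\ge0$ be the eigenvalues of $\mathcal D$. Without its top term, $\mathcal D$ maps $X$ to $X-X_\ell\mathbf 1\le(1-X_\ell)X$. Rank-one interlacing therefore gives

$$
\mu_2\le1-X_\ell\le1-2^{-M-1}c_*.
$$

Put $u_t=(\mathcal D^tc)_0/s$ and $d_t=u_t-R^2u_{t-1}$. The spectral theorem gives $|d_t|\le R^2\sqrt{n_\ell}\,\mu_2^{t-1}$. By the matrix determinant lemma and analytic continuation, for $|z|\le1$,

$$
\det(I-z\mathcal J)=\prod_{i\ge2}(1-z\mu_i)\,\Big[(1-s)(1-R^2z)+s+s\sum_{t\ge1}d_tz^t\Big].\tag{23}
$$

The bound on $|d_t|$ shows that $\sum_{t>3^M}|d_t|\to0$ as $M\to\infty$.

For the earlier terms, note that $u_0=1$ and that $u_t$ is nondecreasing, because $\mathcal Dc\ge c$. Also $c\le X/b_\ell$, so (22) gives $u_t\le(1+4^{-M})^t/b_\ell$. Consequently

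$$
\sum_{t\le3^M}|d_t|\le u_{3^M}-1+(3/4)^Mu_{3^M}\le\frac1{0.56}-1+o(1).
$$

For large $M$ we thus have $\sum_t|d_t|<0.8$. The bracket in (23) then has real part at least $0.2s-4^{-M}>0$. The determinant has no zero with $|z|\le1$, so the steady state is stable. ∎

## Appendix D: Proof of Theorem 3

Suppose that $G[C]\succeq\nu C$ with $\nu>0$. Since $g_k\ge2f_k$ for $k\ge1$, we also have $F[C]-C\preceq G[C]/2$. Thus $F[C]\preceq(1/\nu+1/2)\,G[C]$, and (6) gives

$$
\mathcal D(C)\succeq\Big(1+\frac{2\nu}{2+\nu}\Big)C.
$$

Iterating this inequality and using $\ln(1+x)\ge x/(1+x)$, we find

$$
\lambda_{\max}\ge\frac\nu{2+3\nu}.\tag{24}
$$

*Part (a), lower bound.* Vybíral [14, Theorem 1] proved that every real positive semidefinite $n\times n$ matrix satisfies

$$
C\circ C\succeq\frac1n(\operatorname{diag}C)(\operatorname{diag}C)^T.
$$

Taking the Schur product with $C$ gives $C^{\circ3}\succeq s^2C/n$. So (24) applies with $\nu=s^2/(3n)$.

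*Part (a), example.* Let $m=\lfloor n/2\rfloor$ and $a=n^{-1/2}$. Take $C$ to be $s$ times the Gram matrix of the unit vectors

$$
\sqrt a\,\mathbf e_0\pm\sqrt{1-a}\,\mathbf e_j,\qquad1\le j\le m,
$$

together with $\mathbf e_0$ if $n$ is odd. Let $U=uu^T$, where $u$ is the indicator of the $2m$ paired neurons. By (7),

$$
R^2-1=\frac{G(s)-G(s-2as)+(2m-2)G(as)}{F(s)-F(s-2as)+(2m-2)F(as)}\le\frac{G'(s)}m+\frac{G(as)}{as}=O(1/n).
$$

By (13), the state is stable for large $n$.

*Part (b), lower bound.* Put $\Pi=\prod_is_i^2$. We first show that any $C\succeq0$ with diagonal entries $s_i\in(0,1)$ satisfies

$$
\sum_{k\ge1}C^{\circ2k}\succeq\Pi\,\mathbf 1\mathbf 1^T.\tag{25}
$$

The argument uses Blaschke factors on Fock space, a standard device in interpolation theory [15].

Choose vectors $z_i\in\mathbb R^n$ with $z_i\cdot z_j=C_{ij}^2$, so that $|z_i|=s_i$. On $\bigoplus_{k\ge0}(\mathbb R^n)^{\otimes k}$, tensoring on the left with $z_i/s_i$ is an isometry $L_i$. Then $(s_i-L_i)(1-s_iL_i)^{-1}$ is also an isometry, because $\|(s_i-L_i)v\|=\|(1-s_iL_i)v\|$ for all $v$. Apply these $n$ isometries to the unit vector of degree zero. The result is a unit vector $\psi$ with degree-zero component $\sqrt\Pi$.

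For $|z|<1$, the vector $\mathcal E(z)=\bigoplus_kz^{\otimes k}$ satisfies $L_i^T\mathcal E(z)=(z\cdot z_i/s_i)\,\mathcal E(z)$. Hence

$$
\langle\psi,\mathcal E(z)\rangle=\prod_i\frac{s_i-z\cdot z_i/s_i}{1-z\cdot z_i},
$$

which vanishes at every $z_j$. The positive-degree part $\mathcal E_+(z_j)$ therefore has inner product $-\sqrt\Pi$ with $\psi$. For any $u\in\mathbb R^n$, Cauchy–Schwarz gives

$$
\Pi\Big(\sum_ju_j\Big)^2\le\Big\|\sum_ju_j\mathcal E_+(z_j)\Big\|^2=\sum_{k\ge1}u^TC^{\circ2k}u,
$$

which is (25).

Apply (25) to $e^{-1/(2n)}C$, and use $g_k\ge1/(3\sqrt k)\ge e^{-k/n}/(3\sqrt n)$. This gives

$$
G[C]=C\circ\sum_{k\ge1}g_kC^{\circ2k}\succeq\frac\Pi{3e\sqrt n}\,C.
$$

Since $6e+3<20$, Eq. (24) yields (12).

*Part (b), example.* Take $C_{ij}=\sqrt{s_is_j}$, and consider the Blaschke product

$$
\mathcal B(z)=\prod_i\frac{s_i-z}{1-s_iz}=\sum_{k\ge0}\beta_kz^k,\qquad\sum_k\beta_k^2=1.
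$$

The function $1-\sqrt\Pi\,\mathcal B(z)$ vanishes at infinity. Its poles are simple because the $s_i$ are distinct. Partial fractions therefore define a real vector $u$ through

$$
1-\sqrt\Pi\,\mathcal B(z)=\sum_i\frac{u_i\sqrt{s_i}}{1-s_iz}=:\sum_{k\ge0}p_kz^k.
$$

Then $u^TC^{\circ(2k+1)}u=p_k^2$, where $p_0=1-\Pi$ and $p_k=-\sqrt\Pi\,\beta_k$ for $k\ge1$. With $U=uu^T$, Eq. (7) gives

$$
R^2-1\le\frac\Pi{(1-\Pi)^2}\sum_{k\ge1}\frac{\beta_k^2}{\sqrt k}.
$$

Let $s_+=\sin(\pi q_+/2)$ and $\tau=(1+2s_+)/(2+s_+)<1$. On $|z|=1/2$ we have $|\mathcal B|\le\tau^n$, so $|\beta_k|\le2^k\tau^n$. Choose $\alpha>0$ with $2^\alpha\tau<1$. The terms with $k\le\alpha n$ have an exponentially small sum, and the others sum to at most $(\alpha n)^{-1/2}$. Since $1-\Pi\ge1-s_+^2$, we get $\lambda_{\max}=O(\Pi/\sqrt n)$, with a constant depending only on $q_+$.

For stability, Eq. (13) becomes

$$
(\mu-1)\sum_{k\ge0}f_kp_k^2=-p_0p_1+\sum_{k\ge1}\big[g_kp_k^2-(2k+1)f_kp_kp_{k+1}\big].
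$$

The last sum has absolute value at most $2\Pi$. Also

$$
n(1-s_+)\Pi\le p_1=\Pi\sum_i(1/s_i-s_i)\le\sqrt\Pi.
$$

Since $\Pi\le s_+^{2n}$, it follows that $0<\mu<1$ for all large $n$. ∎

## Appendix E: Universality

Let $\phi$ be odd, bounded, nondecreasing and nonconstant, with a bounded continuous derivative. Consider steady states in which every input has the same variance $V>0$, and put $C=A/V$.

The Hermite expansion [16] gives $Q=\zeta F[C]$ and $\mathbb E[\phi'(h)\phi'(h)^T]=\zeta F'[C]/V$, with $\zeta>0$. Now $F(x)=x+fx^p+\cdots$ is an odd series with nonnegative coefficients and $F'(1)<\infty$. Here $f>0$, and $p\ge3$ is the degree of the first nonlinear Hermite component of $\phi(\sqrt V\,\cdot)$. With $\mathcal K=\zeta\mathcal S/V$ and $G=xF'-F$, the proofs of (5), (7) and (15) are unchanged.

For $n\ge2$ define

$$
\gamma_n=\min_{0\le x\le1}\frac{G(1)+(n-1)\,xG(x)}{F(1)+(n-1)\,xF(x)}.
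$$

The ratio $\gamma$ in (15) is obtained by summing these numerators and these denominators over $x=|C_{ij}|$, $i\ne j$. Hence $\gamma\ge\gamma_n$. Network (9), with $a$ the minimizer, has a steady state with $R^2-1=\gamma_n$. Over transposition-invariant architectures, we conclude that

$$
\frac{\gamma_n}{1+\gamma_n}\le\inf\,(R^2-1)\le\gamma_n.
$$

The ratio defining $\gamma_n$ is comparable to $(1+nx^{p+1})/(1+nx^2)$, whose minimum has order $n^{-(p-1)/(p+1)}$. The smallest MLE has that order, and (9) is asymptotically optimal. For $\phi=\tanh$, we have $\mathbb E\,\phi'''(h)=\mathbb E[h\phi''(h)]/V<0$. Thus $p=3$, and the square-root law holds for $\tanh$ at every common input variance. ∎
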